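\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Initialize:}}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lmin}{\lambda_{\min}^+}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
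\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Inexact Randomized Iterative Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Loizou and Richt\'arik that sketch-and-project converges linearly when each sub-problem is solved by a fixed number of steps of a linearly convergent method. The hypotheses and the rate are unchanged. The proof completes one square and bounds one Rayleigh quotient. It uses no auxiliary lemma, no error vector and no convergence result for the exact method. The same computation allows general stepsizes and removes the need for a uniform bound on the rate of the inner solver. It also yields the bounds of Loizou and Richt\'arik for abstract errors, with a correction that is necessary when the linear system has several solutions.
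\end{abstract}

\noindent\textbf{Keywords} Inexact methods $\cdot$ Sketch-and-project $\cdot$ Linear systems $\cdot$ Randomized block Kaczmarz $\cdot$ Iteration complexity

\noindent\textbf{Mathematical Subject Classifications} 65F10 $\cdot$ 68W20 $\cdot$ 90C20

\section{Introduction}
Many randomized methods for large linear systems work by solving a smaller random system in every iteration. When that system is still large, it is usually cheaper to solve it approximately. Loizou and Richt\'arik \cite{LR} proved that any fixed number of steps of a linearly convergent inner solver preserves the linear convergence of the outer method, and they gave an explicit rate. Their proof treats the inexact step as a perturbation of the exact one. Our aim is to show that the theorem is easier to prove by looking at the inexact step directly.

\subsection{The Setting}
Let $\mA\in\R^{m\times n}$ be a nonzero matrix of any rank, and suppose that $\cL:=\{x:\mA x=b\}$ is nonempty. Fix a symmetric positive definite matrix $\mB\in\R^{n\times n}$ and a distribution $\cD$ over matrices $\mS$ with $m$ rows. The number of columns of $\mS$ may be random.

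\paragraph{Stochastic Optimization Problem:}
Richt\'arik and Tak\'a\v{c} \cite{RT} recast the system as the minimization of $f(x):=\Exp_{\mS\sim\cD}[f_\mS(x)]$, where
\[
f_\mS(x):=\tfrac12(\mA x-b)^\top\mH(\mA x-b),\qquad
\mH:=\mS(\mS^\top\mA\mB^{-1}\mA^\top\mS)^\dagger\mS^\top .
\]
\emph{Exactness} is the assumption that the set of minimizers of $f$ is $\cL$.

\paragraph{Best Approximation Problem and its Dual:}
Given $x_0$, we seek the point $x_*\in\cL$ closest to $x_0$ in the norm $\|x\|_\mB:=(x^\top\mB x)^{1/2}$. The dual problem \cite{GRdual} is to maximize
\[
D(y):=(b-\mA x_0)^\top y-\tfrac12\|\mA^\top y\|_{\mB^{-1}}^2,\qquad y\in\R^m .
\]

\subsection{Contributions}
Section~\ref{sec:structured} proves the main theorem of \cite{LR}, Theorem~7 there, at full strength.\footnote{All statement numbers of \cite{LR}, and all our comments on it, refer to the arXiv version of March 2019.} Table~\ref{tab:compare} compares the two proofs. Four ingredients of the original argument are replaced by the two-line identity \eqref{eq:square}. The other two are kept and proved in place. We then extend the theorem to general stepsizes and to inner solvers with no uniform rate, and show that the resulting bound is attained.

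Sections~\ref{sec:general} and~\ref{sec:dual} derive the other convergence theorems of \cite{LR} from the same identity. Theorems 1--3 of \cite{LR} can fail as stated when $\mA$ has a nontrivial null space. We give a counterexample and prove a version valid for every rank. The proof of the main theorem does not depend on these two sections.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|}
\hline
Ingredient in the proof of \cite[Theorem 7]{LR} & In the present proof\\
\hline\hline
Decrease under an exact step (Lemma 11, quoted from \cite{RT}) & not used\\ \hline
The error vector $\epsilon_k$ and its norm (Remark 2, Lemma 6) & not used\\ \hline
Orthogonality of $\epsilon_k$ to the error of the exact step (Lemma 4) & not used\\ \hline
Convergence under abstract errors (Theorem 3(iii)) & not used\\ \hline
Norm of the exact inner solution (Lemma 6) & equation \eqref{eq:gain}\\ \hline
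Spectral lower bound (Lemma 10, quoted from \cite{RT}) & inequality \eqref{eq:rayleigh}\\ \hline
\end{tabular}
\caption{\small The two proofs of the main theorem. Identity \eqref{eq:square} replaces the first four rows.}
\label{tab:compare}
\end{table}

\subsection{Notation}
We write $\langle x,y\rangle_\mB:=x^\top\mB y$, and $\|x\|_\mM^2:=x^\top\mM x$ for positive semidefinite $\mM$. The symbol $\dagger$ is the Moore--Penrose pseudoinverse. The $\mB$-projection onto $\cL$ is denoted by $\Pi$. Thus $x_*=\Pi(x_0)$, and $\Pi(x)$ is the unique $z\in\cL$ for which $x-z$ is $\mB$-orthogonal to $\Null(\mA)$. The $\mB$-orthogonal complement of $\Null(\mA)$ is $\Range(\mB^{-1}\mA^\top)$.

As in \cite{LR}, set
\[
\mZ:=\mA^\top\mH\mA,\qquad \mW:=\mB^{-1/2}\Exp[\mZ]\mB^{-1/2},
\]
and let $\lmin$ be the smallest nonzero eigenvalue of $\mW$. With $\mK:=\mS^\top\mA\mB^{-1/2}$, the matrix $\mW$ is the mean of the orthogonal projector $\mK^\top(\mK\mK^\top)^\dagger\mK$. It is therefore well defined, with eigenvalues in $[0,1]$. Since $2f(x)=(x-x_*)^\top\Exp[\mZ](x-x_*)$, exactness says precisely that
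\begin{equation}\label{eq:exact}
\Null(\Exp[\mZ])=\Null(\mA),\qquad\text{that is,}\qquad \Null(\mW)=\mB^{1/2}\Null(\mA).
\end{equation}
We write $\mZ_k$ for the matrix $\mZ$ formed from $\mS=\mS_k$.

\section{Inexact Update Rules}
\subsection{The Sub-problem and the Method}
Given an iterate $x_k$ and a sketch $\mS_k$, the sub-problem is the linear system
\begin{equation}\label{eq:inner}
\mM_k\lambda=d_k,\qquad \mM_k:=\mS_k^\top\mA\mB^{-1}\mA^\top\mS_k,\qquad d_k:=\mS_k^\top(b-\mA x_k).
\end{equation}
It is consistent, because $d_k\in\Range(\mS_k^\top\mA)=\Range(\mM_k)$. Its least norm solution is $\lambda_k^*:=\mM_k^\dagger d_k$.

\begin{algorithm}[H]
\caption{iBasic with structured inexactness error \cite[Algorithm 2]{LR}}
\label{alg:main}
\begin{algorithmic}[1]
\Require distribution $\cD$, matrix $\mB$, stepsize $\omega>0$
\Ensure $x_0\in\R^n$
\For{$k=0,1,2,\dots$}
\State Draw $\mS_k\sim\cD$ independently of the past
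\State Compute an approximate solution $\lambda_k^{\approx}$ of \eqref{eq:inner}
\State $x_{k+1}=x_k+\omega\mB^{-1}\mA^\top\mS_k\lambda_k^{\approx}$
\EndFor
\end{algorithmic}
\end{algorithm}

With $\lambda_k^\approx=\lambda_k^*$ and $\omega=1$, this is the sketch-and-project method of Gower and Richt\'arik \cite{GR}. If $\mS_k$ consists of columns of the identity matrix, the choice $\mB=\mI$ gives block Kaczmarz. For positive definite $\mA$, the choice $\mB=\mA$ gives block coordinate descent.

\subsection{Related Work on Inexact Methods}
The only proof of the main theorem known to us is that of \cite{LR}, which reappears in \cite[Theorem 27]{Thesis}. Inexact projections are also analyzed in \cite[Lemma 4.3]{DY} and, with acceleration, in \cite[Lemma 23]{DLNR}. Those results address a different regime, in which the inner error is small enough to essentially retain the exact rate.

The ideas we use have clear precedents. Judging an inner solver by the fraction of the best possible decrease that it achieves is standard in block coordinate methods; see Jaggi et al.\ \cite[Assumption 1 and Theorem 2]{Cocoa} and Lee and Wright \cite{LW}, and see \cite{TRG} for other tolerances on function values. Identity \eqref{eq:square} shows that the hypothesis of \cite{LR} is a condition of this kind.

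The pattern of an identity for the squared error followed by a Rayleigh quotient is that of Strohmer and Vershynin \cite{SV}. The closest instance we know is due to Hu, Xu and Zikatanov \cite[Theorems 2 and 5]{HXZ}. They treat positive definite systems, finitely many subspaces, and linear inner solvers whose corrections may be dropped at random. This does not include nonlinear solvers such as conjugate gradients. We handle rank deficiency as in \cite{GRdual}.

Identity \eqref{eq:square} is elementary, and it could also be assembled from the lemmas of \cite{LR}. Our observation is that its direct proof makes those lemmas unnecessary.

\section{Convergence with Structured Inexactness Error}
\label{sec:structured}

\subsection{The Main Theorem}
\begin{thm}[{\cite[Theorem 7]{LR}}]\label{thm:main}
Assume exactness. Run Algorithm~\ref{alg:main} with $\omega=1$ and $\lambda_k^\approx=\lambda_k^r$, the result of $r$ steps of a possibly randomized solver started at $\lambda_k^0=0$. Suppose that for every $k$, almost surely,
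\begin{equation}\label{eq:solver}
\Exp\big[\|\lambda_k^r-\lambda_k^*\|_{\mM_k}^2\mid x_k,\mS_k\big]\le\rho_{\mS_k}^r\|\lambda_k^0-\lambda_k^*\|_{\mM_k}^2
\qquad\text{and}\qquad 0\le\rho_{\mS_k}\le\theta,
\end{equation}
where $\theta<1$ is a constant. Then for all $k\ge0$,
\[
\Exp\big[\|x_k-x_*\|_\mB^2\big]\le\big[1-(1-\theta^r)\lmin\big]^k\,\|x_0-x_*\|_\mB^2 .
\]
\end{thm}

\begin{proof}
Put $e_k:=x_k-x_*$, so that $\mM_k\lambda_k^*=d_k=-\mS_k^\top\mA e_k$. For any vector $\lambda$, expand and complete the square:
\begin{align}
\|e_k+\mB^{-1}\mA^\top\mS_k\lambda\|_\mB^2
&=\|e_k\|_\mB^2-2\lambda^\top\mM_k\lambda_k^*+\lambda^\top\mM_k\lambda\notag\\
&=\|e_k\|_\mB^2-\|\lambda_k^*\|_{\mM_k}^2+\|\lambda-\lambda_k^*\|_{\mM_k}^2 .\label{eq:square}
\end{align}
By the definitions of $\lambda_k^*$ and $\mZ_k$,
\begin{equation}\label{eq:gain}
\|\lambda_k^*\|_{\mM_k}^2=d_k^\top\mM_k^\dagger d_k=e_k^\top\mZ_ke_k .
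\end{equation}
Set $\lambda=\lambda_k^r$ in \eqref{eq:square} and take expectations. By \eqref{eq:solver}, \eqref{eq:gain} and the independence of $\mS_k$ and $e_k$,
\begin{equation}\label{eq:step}
\Exp\big[\|e_{k+1}\|_\mB^2\big]\le\Exp\big[\|e_k\|_\mB^2\big]-(1-\theta^r)\,\Exp\big[e_k^\top\Exp[\mZ]e_k\big].
\end{equation}
The vector $e_0$ and all steps $\mB^{-1}\mA^\top\mS_j\lambda_j^r$ are $\mB$-orthogonal to $\Null(\mA)$, hence so is $e_k$. By \eqref{eq:exact}, $\mB^{1/2}e_k$ is orthogonal to $\Null(\mW)$, and therefore
\begin{equation}\label{eq:rayleigh}
e_k^\top\Exp[\mZ]e_k=(\mB^{1/2}e_k)^\top\mW(\mB^{1/2}e_k)\ge\lmin\|e_k\|_\mB^2 .
\end{equation}
Insert \eqref{eq:rayleigh} into \eqref{eq:step} and use induction on $k$.
\end{proof}

\subsection{General Stepsizes and Nonuniform Inner Rates}
The orthogonality lemma of \cite{LR} requires $\omega=1$. Identity \eqref{eq:square} holds for every $\lambda$, so we may regard $\omega\lambda_k^\approx$ as just another approximation of $\lambda_k^*$.

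\begin{thm}\label{thm:omega}
Assume exactness, and run Algorithm~\ref{alg:main} with $\omega>0$. Suppose that, for a measurable function $\eta\ge0$ and every $k$,
\[
\Exp\big[\|\lambda_k^\approx-\lambda_k^*\|_{\mM_k}^2\mid x_k,\mS_k\big]\le\eta(\mS_k)^2\|\lambda_k^*\|_{\mM_k}^2 ,
\]
and that $\gamma(\mS):=|1-\omega|+\omega\eta(\mS)<1$ almost surely. Then
\[
\Exp\big[\|x_k-x_*\|_\mB^2\big]\le(1-\mu)^k\|x_0-x_*\|_\mB^2 ,
\]
where $\mu\in(0,1]$ is the smallest nonzero eigenvalue of $\mW_\gamma:=\mB^{-1/2}\,\Exp[(1-\gamma(\mS)^2)\mZ]\,\mB^{-1/2}$.
\end{thm}

\begin{proof}
Since $\omega\lambda_k^\approx-\lambda_k^*=\omega(\lambda_k^\approx-\lambda_k^*)-(1-\omega)\lambda_k^*$, the conditional Minkowski inequality gives
\[
\Exp\big[\|\omega\lambda_k^\approx-\lambda_k^*\|_{\mM_k}^2\mid x_k,\mS_k\big]\le\gamma(\mS_k)^2\|\lambda_k^*\|_{\mM_k}^2 .
\]
Taking $\lambda=\omega\lambda_k^\approx$ in \eqref{eq:square} and using \eqref{eq:gain}, we obtain
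\[
\Exp\big[\|e_{k+1}\|_\mB^2\big]\le\Exp\big[\|e_k\|_\mB^2\big]-\Exp\big[(\mB^{1/2}e_k)^\top\mW_\gamma(\mB^{1/2}e_k)\big].
\]
The weight $1-\gamma(\mS)^2$ lies in $(0,1]$ almost surely. Hence $0\preceq\mW_\gamma\preceq\mW$, and both matrices have null space $\{w:\mZ\mB^{-1/2}w=0\text{ almost surely}\}$. As before, $\mB^{1/2}e_k$ is orthogonal to this space. The last expectation is thus at least $\mu\,\Exp[\|e_k\|_\mB^2]$.
\end{proof}

\begin{rem}
For constant $\eta<1$, the condition $\gamma<1$ reads $0<\omega<2/(1+\eta)$, and $\mu=(1-\gamma^2)\lmin$. The case $\eta=0$ recovers the rate $1-\omega(2-\omega)\lmin$ of the exact method \cite{RT}. The case $\omega=1$, $\eta(\mS)^2=\rho_\mS^r$ shows that $\rho_\mS<1$ almost surely is enough for linear convergence when $r\ge1$. No uniform bound $\theta$ is needed. This is useful when the condition number of $\mM_k$ is unbounded, as it can be for Gaussian block sketches.
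\end{rem}

\begin{rem}
Both theorems are tight. Let $\mA=\mB=\mI$ and $b=0$, and let $\mS$ be a uniformly random unit coordinate vector, so that $\lmin=1/n$. Fix $\eta\in[0,1)$. Take $\lambda_k^\approx=(1-\eta)\lambda_k^*$ if $\omega\le1$, and $\lambda_k^\approx=(1+\eta)\lambda_k^*$ if $\omega>1$. Each iteration multiplies one random coordinate by $\pm\gamma$, so
\[
\Exp\big[\|x_k\|^2\big]=\big[1-(1-\gamma^2)/n\big]^k\|x_0\|^2\qquad\text{for all }k .
\]
In particular, the range $\omega<2/(1+\eta)$ cannot be enlarged. The choice $\omega=1$, $\eta=\theta^{r/2}$ gives equality in Theorem~\ref{thm:main}.
\end{rem}

\section{Convergence Results Under General Assumptions}
\label{sec:general}
We now turn to the method with an abstract error $\epsilon_k$ \cite[Algorithm 1]{LR}:
\begin{equation}\label{eq:abstract}
x_{k+1}=x_k+\omega\mB^{-1}\mA^\top\mS_k\lambda_k^*+\epsilon_k .
\end{equation}
Such an error can change which solution is nearest to the iterate. We therefore work with
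\[
v_k:=x_k-\Pi(x_k),\qquad u_k:=v_k+\omega\mB^{-1}\mA^\top\mS_k\lambda_k^*=(\mI-\omega\mB^{-1}\mZ_k)v_k .
\]

\subsection{Assumptions on Inexactness Error}
These are the assumptions of \cite{LR}, with $v_k$ in place of $x_k-x_*$. Each is imposed for all $k$, and $q\ge0$ is a constant.

\begin{assumption}
$\Exp[\|\epsilon_k\|_\mB^2\mid x_k,\mS_k]\le\sigma_k^2$, where $\sigma_k\ge0$ is a square integrable random variable. We distinguish three special cases:
\[
\textbf{(1a)}\ \ \sigma_k\text{ is deterministic};\qquad
\textbf{(1b)}\ \ \sigma_k^2=q^2\|v_k\|_\mB^2;\qquad
\textbf{(1c)}\ \ \sigma_k^2=2q^2f_{\mS_k}(x_k).
\]
In these cases square integrability is automatic, by induction on $k$.
\end{assumption}

\begin{assumption}
$\Exp[\langle u_k,\epsilon_k\rangle_\mB]=0$.
\end{assumption}

\subsection{Convergence Results}
\begin{thm}\label{thm:abstract}
Assume exactness, let $\omega\in(0,2)$, and put $\rho:=1-\omega(2-\omega)\lmin$. For the iterates \eqref{eq:abstract}, the quantity $R_k:=\Exp[\|v_k\|_\mB^2]$ satisfies the following bounds.
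\begin{enumerate}
\item[(i)] Under Assumption 1a, $\sqrt{R_k}\le\rho^{k/2}\sqrt{R_0}+\sum_{i=0}^{k-1}\rho^{(k-1-i)/2}\sigma_i$.
\item[(ii)] Under Assumption 1b, $R_k\le(\sqrt\rho+q)^{2k}R_0$.
\item[(iii)] Under Assumptions 1 and 2, $R_k\le\rho^kR_0+\sum_{i=0}^{k-1}\rho^{k-1-i}\,\Exp[\sigma_i^2]$.
\item[(iv)] Under Assumptions 1b and 2, $R_k\le(\rho+q^2)^kR_0$.
\item[(v)] Under Assumptions 1c and 2 with $q^2\le\omega(2-\omega)$, $R_k\le(\rho+q^2\lmin)^kR_0$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:abstract}.
\end{proof}

\begin{rem}\label{rem:range}
Suppose that every $\epsilon_k$ lies in $\Range(\mB^{-1}\mA^\top)$. This always holds for structured errors, and it holds for arbitrary errors if $\mA$ has full column rank. Then $\Pi(x_k)=x_*$, so $v_k=x_k-x_*$. Part (i), with Jensen's inequality, gives Theorem~1 of \cite{LR}. Part (ii) gives Theorem~2 there, and parts (iii)--(v) give Theorem~3.
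\end{rem}

\begin{rem}
Theorems 1--3 of \cite{LR} are stated for $x_k-x_*$ with no range condition, and in that generality they are false. Take
\[
\mA=(1\ \ 0),\quad b=0,\quad \mB=\mI,\quad \mS=1,\quad \omega=\tfrac12,\quad x_0=(1,0)^\top .
\]
Exactness holds, $x_*=0$, $\lmin=1$ and $\rho=\frac14$. Let $\epsilon_0=(0,\frac14)^\top$ and $\epsilon_k=0$ for $k\ge1$. The hypotheses of all three theorems hold, with $\sigma_k=\|\epsilon_k\|$ or $q=\frac14$ as appropriate, and all the asserted bounds tend to zero. However, $x_k=(2^{-k},\frac14)^\top$ for $k\ge1$. The step that fails is \eqref{eq:rayleigh}, which needs $e_k$ to be $\mB$-orthogonal to $\Null(\mA)$. The main theorem of \cite{LR} is not affected.
\end{rem}

\section{Inexact Dual Method}
\label{sec:dual}
Let $x(y):=x_0+\mB^{-1}\mA^\top y$. The dual methods of \cite{LR} start from $y_0=0$, form \eqref{eq:inner} at $x_k:=x(y_k)$, and use one of the updates
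\[
y_{k+1}=y_k+\omega\mS_k\lambda_k^\approx\qquad\text{or}\qquad y_{k+1}=y_k+\omega\mS_k\lambda_k^*+\epsilon_k^d .
\]
As in \cite{LR}, the primal bounds carry over through an identity of \cite[Proposition 2.2]{GRdual}, whose proof we include.

\begin{cor}
Let $y_*$ maximize $D$. Under their respective hypotheses, Theorems~\ref{thm:main} and~\ref{thm:omega} bound $2\,\Exp[D(y_*)-D(y_k)]$ for the first update. For the second update, Theorem~\ref{thm:abstract} holds with $\epsilon_k=\mB^{-1}\mA^\top\epsilon_k^d$ and $R_k=2\,\Exp[D(y_*)-D(y_k)]$. Its part (ii) gives \cite[Theorem 9]{LR}.
\end{cor}

\begin{proof}
The map $y\mapsto x(y)$ turns the two updates into Algorithm~\ref{alg:main} and \eqref{eq:abstract}, and Remark~\ref{rem:range} applies. Expanding the norm gives $\|x(y)-x_*\|_\mB^2=\|x_0-x_*\|_\mB^2-2D(y)$. The left side vanishes for some $y$, because $x_*-x_0\in\Range(\mB^{-1}\mA^\top)$. Hence $\|x(y)-x_*\|_\mB^2=2(D(y_*)-D(y))$.
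\end{proof}

\section{Conclusion}
As functions of $\lambda$, the squared error of the next iterate and the squared $\mM_k$-error in the sub-problem differ by a constant. Any decrease achieved by the inner solver is therefore an equal decrease of the outer error. Together with one spectral bound, this proves the theorem of Loizou and Richt\'arik. The rate of the exact method, which their proof takes as an input, comes out as a special case.

\appendix
\section{Proof of Theorem~\ref{thm:abstract}}
\label{app:abstract}
Equations \eqref{eq:square} and \eqref{eq:gain} use only that $\mA e_k=\mA x_k-b$. Given exactness, \eqref{eq:rayleigh} uses only that $e_k$ is $\mB$-orthogonal to $\Null(\mA)$. All three therefore hold with $v_k$ in place of $e_k$. Put $F_k:=\Exp[v_k^\top\mZ_kv_k]=2\,\Exp[f_{\mS_k}(x_k)]$. Inequality \eqref{eq:rayleigh} and the choice $\lambda=\omega\lambda_k^*$ in \eqref{eq:square} give
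\begin{equation}\label{eq:u}
F_k\ge\lmin R_k,\qquad \Exp\big[\|u_k\|_\mB^2\big]=R_k-\omega(2-\omega)F_k\le\rho R_k .
\end{equation}
As in \cite{LL}, we compare $x_{k+1}$ with the solution nearest to $x_k$:
\begin{equation}\label{eq:v}
\|v_{k+1}\|_\mB\le\|x_{k+1}-\Pi(x_k)\|_\mB=\|u_k+\epsilon_k\|_\mB .
\end{equation}

By \eqref{eq:u}, \eqref{eq:v} and Minkowski's inequality,
\[
\sqrt{R_{k+1}}\le\sqrt{\rho R_k}+\sqrt{\Exp[\sigma_k^2]} .
\]
In particular, every $R_k$ is finite. The last term equals $\sigma_k$ under Assumption 1a and $q\sqrt{R_k}$ under Assumption 1b. Induction gives (i) and (ii).

Under Assumption 2 the cross term in $\Exp[\|u_k+\epsilon_k\|_\mB^2]$ vanishes, so
\[
R_{k+1}\le R_k-\omega(2-\omega)F_k+\Exp[\sigma_k^2]\le\rho R_k+\Exp[\sigma_k^2].
\]
This gives (iii). It also gives (iv), where $\Exp[\sigma_k^2]=q^2R_k$. In case (v) we have $\Exp[\sigma_k^2]=q^2F_k$, and the first inequality together with \eqref{eq:u} yields
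\[
R_{k+1}\le R_k-\big(\omega(2-\omega)-q^2\big)F_k\le(\rho+q^2\lmin)R_k .
\]
Induction on $k$ finishes the proof. \qed

\end{document}
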